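\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\boldsymbol{M}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Study of Generalized Neural Collapse:\\ Short Proofs, Margin and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
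We revisit the \textit{Generalized Neural Collapse} theorem of Gao et al., which describes the
limit of gradient descent with weight decay for $C$ classes in dimension $d$.
The theorem cannot be proved at full strength, because it is false: whenever $d+2\le C<2d$ and the
weight decay is small, even the global minimizers are neither self-dual nor maximally separated.
We give a corrected version with a short proof, in which the stationarity equations replace all
estimates along the trajectory. Variability collapse holds for every convergent run.
All four conclusions hold from almost every initialization when $C\le d+1$.
When $C=2d$ they hold for near-optimal runs, after normalization, as the weight decay vanishes.
\end{abstract}

\section{Introduction}

Take a deep classifier and keep training it after it has fitted its data.
Papyan, Han and Donoho \cite{papyan} found that the last-layer features of each class then merge
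with the classifier vector of that class, and that these vectors form a regular simplex.
This is \textit{Neural Collapse}. A regular simplex on $C$ vertices fits in $\R^d$ only if
$C\le d+1$, so another structure must appear when there are more classes.

Liu et al.\ \cite{liu} proposed that the classes then spread as far apart as possible on a sphere.
Gao et al.\ \cite[Theorem 3.2]{gao} state this as a theorem, for all $d$ and $C$, about gradient
descent on the unconstrained feature model with weight decay. Their argument derives a system of
difference inequalities from a Lipschitz bound for the softmax, computes its spectrum, and then
passes to a max-margin problem. Our aim was a simpler proof of this theorem.
\textbf{We do not prove it as stated, since two of its four conclusions are false in general.}

\textbf{First Contribution}
We prove a corrected theorem by short arguments (Theorems \ref{thm:fixed} and \ref{thm:margin}).
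Variability collapse is the uniqueness of the minimizer of a strictly convex function.
Self-duality follows from one use of the monotonicity of a gradient. That step covers all
parameters for which the difference inequalities of \cite{gao} contract. It also yields the
simplex for $C\le d+1$ at small weight decay, where they do not contract.
A rank count handles $C=2d$.

\textbf{Second Contribution}
We show that a correction is unavoidable. For $d+2\le C<2d$, self-duality and maximal separation
both fail at every global minimizer, and for an open set of initializations
(Theorem \ref{thm:false}). This decides, for every $C\le 2d$, whether the normalized global
minimizers have the asserted limit.

\section{Preliminary}

\subsection{Neural Collapse}\label{sec:nc}

There are $C\ge2$ classes with $n$ samples each. Sample $i$ of class $y$ has feature
$\z_{y,i}\in\R^d$, the class mean is $\bar\z_y$, and the classifier is
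$\M=[M_1,\dots,M_C]\in\R^{d\times C}$. The four conclusions of \cite[Theorem 3.2]{gao} are as
follows.
\begin{itemize}
\item[\textbf{NC1}] \textbf{Variability Collapse} $\|\z_{y,i}-\z_{y,j}\|\to0$ during training.
\item[\textbf{NC2}] \textbf{Self Duality} $\|\z_{y,i}-M_y\|\to0$ during training.
\item[\textbf{NC3}] \textbf{Maximal Separation} As the weight decay tends to zero, the trained
classifier, rescaled, approaches the set of optimal codes (Definition \ref{def:code}).
\item[\textbf{NC4}] \textbf{Nearest Classification} At the limit of training,
$\arg\max_k\ip{M_k}{\z}=\arg\min_k\|\z-\bar\z_k\|$ for every training feature $\z$.
\end{itemize}
In \cite{gao} the limit in NC3 is written $\rho\to\infty$, where $\rho$ is the norm of the trained
vectors, and it is identified there with vanishing weight decay. That theorem prints $\arg\max$ on
both sides of NC4. We use the intended $\arg\min$ of \cite[Section 2.1]{gao}.

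\subsection{Frame Theory}

Norms and inner products of matrices are Frobenius unless marked otherwise. We write $\one$ for
the all-one vector in $\R^C$ and $\Pi=I-\one\one^T/C$ for the projection onto $\one^\perp$.

\begin{definition}[\textbf{Optimal Code}]\label{def:code}
For $U\in\R^{d\times C}$ let $\mu(U)=\max_{k\ne y}\ip{U_k}{U_y}$. Let $\mu^\star$ be the minimum
of $\mu$ over matrices with unit columns. A matrix with unit columns that attains it is an
\textit{optimal code}.
\end{definition}

This signed problem is the one that appears in NC3 of \cite{gao}, where its solutions are called
Grassmannian frames. We avoid that name because it usually refers to absolute inner products.

\begin{definition}[\textbf{Margin}]
For $U,V\in\R^{d\times C}$ let
\[
\gamma(U,V)=\min_{k\ne y}\ip{U_y-U_k}{V_y},\qquad
\gamma^\star=\max\{\gamma(U,V):\|U\|^2=\|V\|^2=C\}.
\]
\end{definition}

\textbf{Motivation}
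If $U$ has unit columns then $\gamma(U,U)=1-\mu(U)$. Hence, for $d\ge2$,
\begin{equation}\label{eq:compare}
\gamma^\star\ge1-\mu^\star>0 .
\end{equation}
Small weight decay selects the maximizers of $\gamma$. The question behind NC2 and NC3 is whether
those maximizers have $U=V$ and unit columns.

\section{Main Results}

The proofs are in Appendices \ref{app:fixed}--\ref{app:false}. They use no result of \cite{gao}.

\subsection{Optimization Perspective}

\textbf{Optimization Objective}
Put $\ell_y(x)=\log\sum_ke^{x_k}-x_y$. For $\lambda,\omega>0$ the objective is
\[
\cL=\sum_{y=1}^C\sum_{i=1}^n\Big(\ell_y(\M^T\z_{y,i})+\frac\omega2\|\z_{y,i}\|^2\Big)
+\frac\lambda2\|\M\|^2 .
\]

\textbf{Gradient Descent}
A \textit{run} is a sequence of simultaneous updates
$\z_{y,i}\leftarrow\z_{y,i}-\alpha\nabla_{\z_{y,i}}\cL$ and
$\M\leftarrow\M-\beta\nabla_{\M}\cL$, with $\alpha,\beta>0$.
We keep the hypothesis of \cite[Assumption C.3]{gao}.

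\begin{assumption}\label{ass}
We have $\lambda/\omega=\alpha/\beta=n$. The step $\alpha$ is small enough that the run converges,
with all its vectors bounded in norm by some $\rho$.
\end{assumption}

From now on $\M$ and $\Z=[\z_1,\dots,\z_C]$ denote the limits of the classifier and of the class
means, and $r=\|\M\|/\sqrt C$.

\begin{theorem}[\textbf{Collapse at Fixed Weight Decay}]\label{thm:fixed}
Consider runs satisfying Assumption \ref{ass}.
\begin{itemize}
\item[(a)] NC1 holds, $\M\one=0$ and $\|\Z\|=\|\M\|$. NC4 holds whenever $\gamma(\M,\Z)>0$, that
is, whenever the limit has zero training error.
\item[(b)] If $\omega\ge1$, then $\M=\Z=0$. In particular NC1, NC2 and NC4 hold.
\item[(c)] Let $\omega<1$ and $C\le d+1$, and fix $\rho$. For each sufficiently small $\alpha$, and
outside a Lebesgue null set of initializations,
\[
\Z=\M\quad\text{and}\quad\M^T\M=\log(C/\omega-C+1)\,\Pi .
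\]
The same equations hold at every global minimizer. They imply NC1--NC4, and $\M/r$ is an optimal
code for each such $\omega$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:gap}
The proof of NC1, NC2 and NC4 in \cite[Appendix C]{gao} needs all eigenvalues of a comparison
matrix to lie in $(-1,1)$. With the constants $F_1,F_2$ defined there, its last eigenvalue is
\[
1-\alpha\big(F_1-(n-1)F_2\big)=1-\alpha\big(\omega-C-2\sqrt2\,C^{3/2}\rho^2\big).
\]
That argument therefore requires $\omega>C$. Part (b) recovers its conclusions on a larger range,
and shows that they hold there only because every vector tends to zero. The argument does not
apply as $\omega\to0$, which is where the proof of NC3 invokes it.
\end{remark}

\begin{remark}
Neither the condition in (a) nor the null set in (c) can simply be dropped. Let $C=3$, $d\ge2$ and
$\omega<1$, and let $s>0$ solve $2\sinh(s^2)/(1+2\cosh(s^2))=1-\omega$.
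Then $\M=\Z=s[e_1,-e_1,0]$ satisfies the stationarity equations \eqref{eq:crit}, so it is a
constant run. It violates NC3, and it violates NC4 at $\z_3=0$.
\end{remark}

\subsection{Margin Perspective}

Assume from here on that $d\ge2$. NC3 asserts global optimality, which convergence alone does not
give. The proof in \cite{gao} treats the limit as a global minimizer. We need slightly less.

\begin{definition}[\textbf{Well Trained Run}]
A run satisfying Assumption \ref{ass} is \textit{well trained} if $\cL\le\min\cL+\lambda$ at its
limit. Every global minimizer is such a limit, that of a constant run.
\end{definition}

\begin{lemma}\label{lem:open}
Let $\lambda/\omega=\alpha/\beta=n$. For all sufficiently small $\alpha$, every run that starts in
the nonempty open set $\{\cL<\min\cL+\lambda\}$ is well trained.
\end{lemma}

\begin{theorem}[\textbf{Collapse at Vanishing Weight Decay}]\label{thm:margin}
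Choose a well trained run for each $\omega$, and let $\omega\to0$.
\begin{itemize}
\item[(a)] We have $r\to\infty$ and $\gamma(\M,\Z)/r^2\to\gamma^\star$, uniformly in the choice of
runs. So NC1 and NC4 hold for small $\omega$.
\item[(b)] If $\|\Z-\M\|/r\to0$ and $\|M_y\|/r\to1$ for every $y$, then NC3 holds.
\item[(c)] If $C=2d$, then both hypotheses of (b) are satisfied.
\end{itemize}
\end{theorem}

\begin{remark}
The proof of NC3 in \cite{gao} substitutes self-duality and equality of norms into a max-margin
problem, and the equality of norms is asserted there without proof. Part (b) is the valid form of
that step, for all $d\ge2$ and $C$. Part (c) covers the case $(d,C)=(2,4)$ simulated in \cite{gao}.
It gives NC2 only after normalization and in the limit $\omega\to0$.
\end{remark}

\section{Further Exploration}

\subsection{Motivation}

The results above cover $C\le d+1$ and $C=2d$. Between these values, self-duality and maximal
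separation are known for the max-margin problem with all vectors constrained to the unit sphere
\cite{alcala}. This suggests a question.

\begin{center}
\textbf{Does weight decay select the same structure as a spherical constraint?}
\end{center}

\subsection{Analysis for Intermediate Class Numbers}

The answer is negative throughout the intermediate range.

\begin{theorem}[\textbf{Failure of NC2 and NC3}]\label{thm:false}
Let $d+2\le C<2d$. Then $\mu^\star=0$, but for all sufficiently small $\omega$ the limit of every
well trained run has $\mu(\M)>0$ and
\[
\sqrt{\mu(\M)}\;\max_y\|\z_y-M_y\|\ \ge\ \frac{2d-C}{2C^2}\,r^2 .
\]
Each factor on the left is at least $cr$, for some $c=c(d,C)>0$. Hence NC2 and NC3 both fail, even
after normalization.
\end{theorem}

Combining Theorems \ref{thm:fixed}(c), \ref{thm:margin} and \ref{thm:false} gives a classification.

\begin{corollary}
Let $d\ge2$ and $C\le2d$, and consider global minimizers as $\omega\to0$. If $C\le d+1$ or $C=2d$,
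then NC3 holds and $\|\Z-\M\|/r\to0$. In every other case both statements fail.
\end{corollary}

\subsection{Insight and Discussion}

\textbf{Translation}
Subtracting one vector from every $M_y$ leaves the cross-entropy unchanged, so weight decay centers
the classifier. There is no such symmetry for the features. For example, take both families to be
$\pm e_1,\pm e_2,e_3$ in $\R^3$, which is an optimal code. Subtracting $e_3/5$ from each classifier
vector preserves all margins and lowers $\|\M\|^2$ from $5$ to $24/5$. The proof of Theorem
\ref{thm:false} shows that no centered self-dual pair can match this saving. The pairs
$(d,C)=(6,10)$ and $(64,100)$ used in the experiments of \cite{gao} both lie in the range of that
theorem.

\textbf{More Classes}
Centering is also an obstruction beyond $C=2d$. For $(d,C)=(3,11)$ the optimal code is, up to
isometry and relabeling, the regular icosahedron with one vertex removed \cite{danzer,boroczky}.
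Its columns sum to a unit vector, whereas $\M\one=0$. So in this case NC3 fails for every choice of
convergent runs, well trained or not. None of our theorems depends on this cited uniqueness.

\section{Conclusion}

Stationarity gives NC1 for all $d$ and $C$, and NC4 once the training error is zero. NC2 and NC3
depend on $(d,C)$: in the senses made precise above, they hold for $C\le d+1$ and $C=2d$ and fail in
between. We have not classified the pairs with $C>2d$, decided whether self-duality is exact at
fixed $\omega$ when $C=2d$, or shown that a random initialization is well trained when $C>d+1$.

\appendix

\section{Related Work}

Unconstrained features were introduced in \cite{mixon,fang}, and the simplex was identified as the
cross-entropy optimum in \cite{lu,fang,zhu}. The use of convexity for NC1 and the balance of norms
at critical points are standard in this literature. For a model with biases, Zhu et al.\ \cite{zhu}
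proved that all nonoptimal critical points are strict saddles when $d>C$. Gu and Shen \cite{gu}
reached $d=C$ by observing that the classifier has rank at most $C-1$. We borrow their direction
of negative curvature and this rank observation. Their route uses an optimality certificate from a
convex relaxation and a separate description of the global minimizers. In the present model,
\eqref{eq:key} replaces both steps, and the argument includes $d=C-1$.

For many classes, Jiang et al.\ \cite{jiang} study the model with spherical constraints. They note
that self-duality reduces the margin problem to the optimal code problem, which is also the step
taken in \cite{gao} and in Theorem \ref{thm:margin}(b). They further report experiments in which
weight decay produces features of unequal length and spacing, and so anticipate Theorem
\ref{thm:false} empirically. Alcala et al.\ \cite{alcala} solve the spherical margin problem for
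$d+2\le C\le2d$, where $\mu^\star=0$ is due to Rankin \cite{rankin}. We take the use of a Radon
point from \cite{alcala}. What we add is its combination with the centering forced by weight decay.

Theorem \ref{thm:margin}(a) is an instance of the principle that weak regularization maximizes the
margin \cite{rosset,wei}, and we reproduce the usual comparison argument. The polynomial with a
double root in part (c) is in the spirit of the linear programming bounds of \cite{dgs}. We know of
no earlier proof of Theorem \ref{thm:margin}(c) or Theorem \ref{thm:false}.

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

\subsection{Gradient Calculation and Proof of (a)}

The steps of a convergent run tend to zero, so its limit is a critical point of $\cL$. There, each
$\z_{y,i}$ is a critical point of the strictly convex function
$\z\mapsto\ell_y(\M^T\z)+\frac\omega2\|\z\|^2$. This function does not depend on $i$, which proves
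NC1.

For a $C\times C$ matrix $X$ let $g(X)=\sum_y\ell_y(Xe_y)$. Put $S=\M^T\Z$ and
$G=-\nabla g(S)=I-P$, where $P$ is the columnwise softmax of $S$. When the features of each class
coincide, the relation $\lambda=n\omega$ gives
\begin{equation}\label{eq:reduced}
\cL/n=g(\M^T\Z)+\tfrac\omega2\big(\|\M\|^2+\|\Z\|^2\big),
\end{equation}
and stationarity reads
\begin{equation}\label{eq:crit}
\M G=\omega\Z,\qquad \Z G^T=\omega\M .
\end{equation}
Since $G^T\one=0$, the second equation gives $\M\one=0$. Pairing the two equations with $\Z$ and
$\M$ respectively gives
\begin{equation}\label{eq:balance}
\ip GS=\omega\|\Z\|^2=\omega\|\M\|^2 .
\end{equation}
If $\gamma(\M,\Z)>0$, the linear rule assigns to $\z_y$ the single label $y$. The $\z_y$ are then
distinct, so the nearest-mean rule does the same. This is NC4. \qed

\subsection{Proof of (b)}

The following lemma contains (b), and also serves for (c).

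\begin{lemma}\label{lem:key}
Let $(\M,\Z)$ satisfy \eqref{eq:crit}. Put $\kappa=\min(\omega,1)$ and
$\tau=\log(C/\kappa-C+1)\ge0$. If $\omega\ge1$ or $\|G\|_{\rm op}\le\omega$, then $\Z=\M$ and
$\M^T\M=\tau\Pi$.
\end{lemma}

\begin{proof}
The Hessian form of $\ell_y$ is the variance of the coordinates under a positive probability
vector. So $g$ is strictly convex on the matrices with zero column sums, which include $S$ and
$\tau\Pi$. Also $-\nabla g(\tau\Pi)=\frac{C}{e^\tau+C-1}\Pi=\kappa\Pi$, and
$\ip\Pi S=\ip\M\Z$ because $\M\one=0$. Monotonicity of $\nabla g$ and \eqref{eq:balance} give
\begin{equation}\label{eq:key}
0\le\ip{\kappa\Pi-G}{S-\tau\Pi}
=-\tfrac\kappa2\|\M-\Z\|^2-(\omega-\kappa)\|\M\|^2-\tau\big(\kappa(C-1)-\ip G\Pi\big),
\end{equation}
with equality only if $S=\tau\Pi$. If $\omega\ge1$ then $\tau=0$. Otherwise $\kappa=\omega$ and
$\ip G\Pi\le(C-1)\|G\|_{\rm op}\le\kappa(C-1)$. In both cases the three terms on the right are
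nonpositive, so all of them vanish.
\end{proof}

For $\omega\ge1$ we obtain $\M=\Z=0$. Both rules in NC4 then return every label. \qed

\subsection{Proof of (c)}

We first show that $\|G\|_{\rm op}\le\omega$ at every critical point with positive semidefinite
Hessian. Since $\M\one=0$, we have $\rank\M\le C-1$.

Suppose $\rank\M=C-1$, so that the rows of $\M$ span $\one^\perp$. By \eqref{eq:crit} we have
$\M GG^T=\omega^2\M$, and $G^T\one=0$. Hence $GG^T=\omega^2\Pi$.

Otherwise $\rank\M<C-1\le d$. Choose a unit vector $u$ with $\M^Tu=0$. Then $\Z^Tu=0$ by
\eqref{eq:crit}. For unit vectors $a,b\in\R^C$, the perturbation $(\M+sua^T,\Z+sub^T)$ turns $S$
into $S+s^2ab^T$. It changes \eqref{eq:reduced} by $s^2(\omega-a^TGb)+O(s^4)$, so
$a^TGb\le\omega$.

Lemma \ref{lem:key} now gives the stated equations at all such points, and in particular at global
minimizers. They imply NC2 and $\gamma(\M,\Z)=\tau>0$, hence NC4. They also show that $\M/r$ has
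unit columns with pairwise inner products $-1/(C-1)$. This is optimal, because any $U$ with unit
columns has $0\le\|U\one\|^2\le C+C(C-1)\mu(U)$.

To pass to almost every run we use a general fact \cite[Theorem 2]{pp}:
\textit{if $f\in C^2(\R^m)$ has $\sup\|\nabla^2f\|_{\rm op}\le H$ and $0<\alpha<1/H$, then the
initial points from which gradient descent with step $\alpha$ converges to a critical point with a
negative Hessian eigenvalue form a null set.}
Because $\alpha=n\beta$, a run is ordinary gradient descent with step $\alpha$ in the variables
$(\sqrt n\,\M,(\z_{y,i}))$. The runs bounded by $\rho$ stay in a fixed compact set. Take for $f$
the product of $\cL$ with a smooth compactly supported function that equals $1$ on a neighborhood
of this set. \qed

\section{Proof of Theorem \ref{thm:margin}}\label{app:margin}

\subsection{Proof of (a) and (b)}

Let $\omega<1$ and $L=\log(1/\omega)$. Multiply a pair attaining $\gamma^\star$ by
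$\sqrt{L/\gamma^\star}$. Its margin becomes $L$, so each of its losses $\ell_y$ is at most
$(C-1)\omega$. Comparing a well trained limit with this pair in \eqref{eq:reduced}, we get
\[
g(S)+\omega Cr^2\le\omega C\,(C+L/\gamma^\star).
\]
Write $\gamma=\gamma(\M,\Z)$. Both terms on the left are nonnegative, so $r^2\le C+L/\gamma^\star$
and $\log(1+e^{-\gamma})\le g(S)=O(\omega L)$. With the definition of $\gamma^\star$, this gives
\[
L-\log L-O(1)\le\gamma\le\gamma^\star r^2\le L+C\gamma^\star ,
\]
where the constants depend only on $d$ and $C$. Together with Theorem \ref{thm:fixed}(a), this
proves (a).

The pairs $(\M,\Z)/r$ are bounded, so it suffices to study an arbitrary accumulation point $(U,V)$.
It satisfies
\begin{equation}\label{eq:limit}
U\one=0,\qquad\|U\|^2=\|V\|^2=C,\qquad\gamma(U,V)=\gamma^\star .
\end{equation}
Under the hypotheses of (b), $U=V$ has unit columns. Then $1-\mu(U)=\gamma^\star\ge1-\mu^\star$ by
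\eqref{eq:compare}, so $U$ is an optimal code. \qed

\subsection{Proof of (c)}

Let $C=2d\ge4$ and let $(U,V)$ satisfy \eqref{eq:limit}. We must show that $U=V$ has unit columns.
The code $\pm e_1,\dots,\pm e_d$ shows that $\gamma^\star\ge1$. Put $T=U^TV$ and $a_y=T_{yy}-1$, so
that
\begin{equation}\label{eq:suma}
\textstyle\sum_ya_y=\ip UV-C=-\tfrac12\|U-V\|^2 .
\end{equation}
Let $Q$ be the orthogonal projection onto the column space of $T$. Then $\tr Q\le d$.

Fix $y$, and write $a=a_y$ and $x=Te_y$. As the margin is at least $1$, we have $x=a\one+e_y-w$
with $w\ge0$ and $w_y=0$. Since $x\perp\one$, it follows that $1+Ca=\sum_kw_k\ge0$ and
\[
0<\|x\|^2=1+\|w\|^2-Ca^2\le D_y:=1+(1+Ca)^2-Ca^2 .
\]
Cauchy--Schwarz gives $(1+a)^2=\ip{x}{Qe_y}^2\le Q_{yy}D_y$. Expanding both sides verifies the
identity
\[
2(1+a)^2=\big(1-(C-2)a\big)D_y+(C-1)(C-2)\,a^2(1+Ca).
\]
Divide by $D_y$, sum over $y$ and use \eqref{eq:suma}:
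\[
C\ge2\tr Q\ge C+\frac{C-2}2\|U-V\|^2+(C-1)(C-2)\sum_y\frac{a_y^2(1+Ca_y)}{D_y}.
\]
Every summand is nonnegative. So $U=V$, and each $a_y$ is $0$ or $-1/C$. By \eqref{eq:suma} the
$a_y$ sum to zero, so they all vanish and $\|U_y\|^2=T_{yy}=1$. \qed

\subsection{Proof of Lemma \ref{lem:open}}

Work in the variables $x=(\sqrt n\,\M,(\z_{y,i}))$. The set $K=\{\cL\le\min\cL+\lambda\}$ is
compact. Let $H$ bound the gradient and the Hessian of $\cL$ within distance $1$ of $K$, and take
$\alpha<1/H$. A step from $x_t\in K$ has length less than $1$, and Taylor's formula gives
\[
\cL(x_t)-\cL(x_{t+1})\ge\tfrac12\|\nabla\cL(x_t)\|\,\|x_{t+1}-x_t\|
=\tfrac1{2\alpha}\|x_{t+1}-x_t\|^2 .
\]
So the run stays in $K$. It converges by the following result of \cite{absil}:
\textit{let $f$ be real analytic on $\R^m$ and let $\sigma>0$. A bounded sequence converges if, for
every $t$, $f(x_t)-f(x_{t+1})\ge\sigma\|\nabla f(x_t)\|\|x_{t+1}-x_t\|$, and $f(x_{t+1})=f(x_t)$
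implies $x_{t+1}=x_t$.} \qed

\section{Proof of Theorem \ref{thm:false}}\label{app:false}

\textbf{Upper bound on the margin.}
Radon's theorem says that any $d+2$ or more points of $\R^d$ can be split into two parts whose
convex hulls meet. Apply it to the columns of $\M$, and let $v$ be a common point. Expanding the two
factors of $\ip vv$ in the two different parts gives $\|v\|^2\le\mu(\M)$. The same argument applies
to any $d\times C$ matrix, so $\mu^\star\ge0$.

For each $y$, one of the parts omits $y$. Thus $v$ is a convex combination of the $M_k$ with
$k\ne y$, and $\gamma(\M,\Z)\le\ip{M_y-v}{\z_y}$. Average over $y$, using $\sum_yM_y=0$ and
$\|\M\|^2=\|\Z\|^2=Cr^2$:
\begin{equation}\label{eq:radon}
\gamma(\M,\Z)\le\frac{\ip\M\Z}C-\frac1C\sum_y\ip v{\z_y-M_y}
\le r^2+\sqrt{\mu(\M)}\,\max_y\|\z_y-M_y\| .
\end{equation}

\textbf{Lower bound on the margin.}
Let $V=[e_1,\dots,e_d,-e_1,\dots,-e_{C-d}]$ and $\varepsilon=(2d-C)/C^2\in(0,1)$. Since $\mu(V)=0$,
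we have $\mu^\star=0$. Centering the classifier leaves the margin unchanged, so
$\gamma(V\Pi,V)=1$, while
\[
\|V\Pi\|^2=C-\|V\one\|^2/C=C(1-\varepsilon).
\]
Rescaling $V\Pi$ gives $\gamma^\star\ge(1-\varepsilon)^{-1/2}>1+\varepsilon/2$. By Theorem
\ref{thm:margin}(a), every well trained limit has $\gamma(\M,\Z)\ge(1+\varepsilon/2)r^2>0$ once
$\omega$ is small. With \eqref{eq:radon}, this is the asserted inequality.

Each of its two factors is at most $2\sqrt C\,r$, so each is at least $cr$ with
$c=\varepsilon/(4\sqrt C)$. Therefore $\max_y\|\z_y-M_y\|\ge cr$, which contradicts NC2. Also, two
columns of $\M$ have inner product at least $c^2r^2$, and hence cosine at least $c^2/C$. In an
optimal code no two columns have positive cosine, so NC3 fails under any positive rescaling of the
columns. \qed

\end{document}
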